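\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\al}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\gm}{\gamma}
\newcommand{\dl}{\delta}
\newcommand{\Dl}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\sg}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\q}{\quad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sumn}{\sum_{j=1}^n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\Res}{Res}

\begin{document}
\title{Rates of convergence in the central limit theorem for unitarily invariant random matrices, uniformly in the dimension}
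\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sums of independent, not necessarily identically distributed, unitarily invariant Hermitian random matrices with mean zero and finite second moments.
By means of an exact product formula, we estimate the Kolmogorov distance between the mean spectral distribution of the normalized sum and that of the Gaussian matrix with the same covariance.
The constant is absolute, and there is no error term depending on the dimension.
When the summands are traceless, or have i.i.d.\ eigenvalues, the estimate is linear in the truncated Lyapunov fraction, and it contains both the classical and the free Berry-Esseen theorems.
For general invariant summands the distance is bounded by a constant times the square root of this fraction, and no larger exponent is possible uniformly in the dimension.
\end{abstract}

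\section{Introduction}

The classical and the free central limit theorems are the two ends of one family of limit theorems.
Consider a sum of independent $N\times N$ Hermitian random matrices whose laws are invariant under unitary conjugation.
For $N=1$ it is a sum of independent real random variables.
If $N\to\infty$ and the spectral distributions of the summands have nonrandom limits, the summands become free, by Voiculescu \cite{V91}.
The rate of convergence is now known at both ends.
This paper determines the best rate that holds for the whole family, uniformly in $N$.

For free random variables that need not be identically distributed, Chistyakov and G\"otze \cite{CG08} bounded the Kolmogorov distance to the semicircle distribution by the square root of the Lyapunov fraction.
Maejima and Sakuma \cite{MS23} extended this bound, by truncation, to variables having only second moments.
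After improvements by Neufeld \cite{N24,N25} under stronger assumptions, they removed the square root in \cite{MS26}.
The free estimate thus has the same form as the classical one.
However, the first is proved with $R$-transforms and the second with characteristic functions, and neither proof covers $1<N<\infty$.

Three kinds of results are available in that range.
The multivariate Berry-Esseen theorem, even with the absolute constant obtained by Ling \cite{L26}, gives a bound of order at least $N^3n^{-1/2}$ for $n$ nonscalar invariant summands.
Comparison with free convolution, which Bao, Erd\H{o}s and Schnelli \cite{BES17} carried out with error $N^{-1+\ep}$ for two summands in the bulk, costs an error that does not vanish when $N$ is fixed.
The universality theorems of Brailovskaya and van Handel \cite{BH24} and Tropp \cite{T26} need no invariance, but their estimates for resolvents deteriorate near the real axis.

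Let us fix the setting.
Write $\tr=N^{-1}\mathrm{Tr}$.
An $N\times N$ Hermitian random matrix $X$ is called {\it invariant} if $UXU^*$ has the same law as $X$ for every unitary $U$.
Its mean spectral distribution is $\mu_X(\cdot)=\E\tr{\bf 1}_{(\cdot)}(X)$, with characteristic function $\widehat\mu_X(s)=\E\tr e^{isX}$.
The standard semicircle distribution is denoted by $\mu_w$, and the Kolmogorov distance by
$$
\Dl(\mu,\nu)=\sup_{x\in\R}|\mu((-\infty,x])-\nu((-\infty,x])|.
$$
Let $X_1,\dots,X_n$ be independent invariant matrices and put $\mu_j=\mu_{X_j}$.
Except in Section 2, we suppose that
\begin{equation}\label{ass}
\int_\R x\,\mu_j(dx)=0,\q \sg_j^2=\int_\R x^2\mu_j(dx)<\infty,\q B_n^2=\sumn\sg_j^2>0.
\end{equation}
The normalized sum and the truncated Lyapunov fraction are
$$
S=\frac1{B_n}\sumn X_j,\qquad L_n=\sumn\int_\R h\Big(\frac x{B_n}\Big)\mu_j(dx),\q\text{where } h(x)=\min\{x^2,|x|^3\}.
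$$
Thus $L_n\le1$, and $L_n=\Lambda_n(1)+\ell_n(1)$ in the notation of \cite{MS23}.
Unless otherwise stated, $C$ and $c$ are positive absolute constants whose values may change between occurrences.
The known results at the two ends read as follows.

\begin{prop}[Chapter V of \cite{P75}; Lemma 7.1 in \cite{MS26}]\label{known}
Let $\mu_1,\dots,\mu_n$ be probability measures satisfying \eqref{ass}, and let $\mu_{n,j}$ be the image of $\mu_j$ under $x\mapsto x/B_n$. Then
$$
\Dl(\mu_{n,1}*\cdots*\mu_{n,n},\mathcal N(0,1))\le CL_n\q\text{and}\q
\Dl(\mu_{n,1}\boxplus\cdots\boxplus\mu_{n,n},\mu_w)\le CL_n.
$$
\end{prop}

For matrices there is one more parameter. Define $a,b\in[0,1]$ by
$$
b^2=\E(\tr S)^2,\qquad a^2=1-b^2.
$$
The unitary group acts irreducibly on the traceless Hermitian matrices.
Hence $\E S=0$, and the centered Gaussian matrix with the same covariance as $S$ is
$$
G=aW+bZI.
$$
Here $W$ is the traceless part of a GUE matrix, normalized by $\E\tr W^2=1$, and $Z$ is an independent standard normal variable.
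(For $N=1$ we have $b=1$ and $G=Z$.)
Write $\nu_{N,b}=\mu_G$, and let
$$
K_n=\sumn\E\,h\Big(\frac{\tr X_j}{bB_n}\Big)\le 1
$$
be the truncated Lyapunov fraction of the traces, with $K_n=0$ if $b=0$.

Our goal is the inequality
\begin{equation}\label{goal}
\Dl(\mu_S,\nu_{N,b})\le C\,(L_n+b^{3/2}K_n)\qquad\text{for all $N$ and $n$.}
\end{equation}
Its right-hand side is at most $CL_n$ if the summands are traceless or have i.i.d.\ eigenvalues, and both parts of Proposition~\ref{known} follow from it.
It is always at most $CL_n^{1/2}$, so the estimate of Theorem 3.1 in \cite{MS23} holds for invariant matrices of every size.
The square root, which is unnecessary at both ends of the family, cannot be removed in general: a small random trace moves the edge of the spectrum, where the distribution function of $\mu_w$ has only $3/2$ derivatives.
Our results concern mean spectral distributions and unitary invariance; orthogonally invariant matrices are not treated.

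The proof combines the truncation method of \cite{MS23,P75} with a transform that joins the classical characteristic function to the finite free convolution of Marcus, Spielman and Srivastava \cite{MSS22}.
The idea of recovering the spectral distribution from a multiplicative transform of this kind appears, in the language of supersymmetry, in Guhr \cite{G06} and Mandt and Zirnbauer \cite{MZ10}.
For the GUE, our inversion formula reduces to a contour integral of Br\'ezin and Hikami \cite{BH97}.
The saddle point in Section 3 is the one that governs the rank one spherical integrals of Guionnet and Ma\"{\i}da \cite{GM05}.
The main new ingredient is an estimate of the transform that holds for every $N$, with an error proportional to the third absolute moment of the summand.

Section 2 gives the product formula.
Sections 3 and 4 contain estimates for one summand and for the Gaussian matrix.
Bounded summands are treated in Section 5, and \eqref{goal} is proved in Section 6.
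In Section 7 we deduce a Lindeberg theorem and the Berry-Esseen type estimates, and we prove their optimality.
In the proofs we assume $N\ge2$, since a real random variable may be regarded as a multiple of the $2\times2$ identity matrix.

\section{A product formula without any moment condition}

We write $[\al^m]f$ for the coefficient of $\al^m$ in a power series $f$.
For a Hermitian matrix $X$ with eigenvalues $x_1,\dots,x_N$, and for $k=1,\dots,N$, define the entire functions
\begin{align*}
P_k(u)&=\sum_{m=0}^\infty\frac{N!\,u^m}{(N+m)!}\,[\al^m]\frac1{(1-\al x_k)\prod_{l=1}^N(1-\al x_l)},\\
H_k(w)&=\sum_{m=0}^{N-1}\frac{(N-1-m)!\,w^m}{(N-1)!}\,[\al^m]\prod_{l\ne k}(1-\al x_l),
\end{align*}
and put
$$
\Psi_X(s,w)=\frac1N\sum_{k=1}^NP_k(w+is)H_k(w).
$$
These definitions also make sense for complex $x_1,\dots,x_N$.
For $s>0$ and $f$ holomorphic near $w=0$, let
$$
\I_s(f)=\frac1{iNs}\Res_{w=0}\Big(1+\frac{is}w\Big)^Nf(w)=\frac1N\sum_{m=0}^{N-1}\binom N{m+1}(is)^m[w^m]f .
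$$
This depends only on $f$ modulo $w^N$. For entire $f$, Cauchy's inequalities give
\begin{equation}\label{Icrude}
|\I_s(f)|\le e^s\sup_{|w|\le N}|f(w)|.
\end{equation}

\begin{thm}\label{product}
Let $X_1,\dots,X_n$ be independent invariant matrices, and let $\F$ be the $\sg$-field generated by their eigenvalues. Then, for $s>0$,
$$
\E\big[\tr e^{is(X_1+\dots+X_n)}\,\big|\,\F\big]=\I_s\Big(\prod_{j=1}^n\Psi_{X_j}(s,\cdot)\Big).
$$
\end{thm}

{\it Proof.}
We begin with one matrix $X$. Let $p(z)=\prod_l(z-x_l)$.
Comparing coefficients, we see that
$$
u^NP_k(u)=\frac{N!}{2\pi i}\oint\frac{e^{uz}\,dz}{(z-x_k)p(z)},\qquad
\Res_{w=0}\frac{e^{wz}H_k(w)}{w^N}=\frac{p(z)}{(N-1)!\,(z-x_k)},
$$
where the contour is a large circle. Therefore
$$
\I_s\big(P_k(\cdot+is)H_k\big)=\frac1{is}\cdot\frac1{2\pi i}\oint\frac{e^{isz}\,dz}{(z-x_k)^2}=e^{isx_k},
$$
and averaging over $k$ gives
\begin{equation}\label{inv}
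\tr e^{isX}=\I_s(\Psi_X(s,\cdot)).
\end{equation}

Next let $X=U\,\mathrm{diag}(x_1,\dots,x_N)\,U^*$ with $U$ Haar distributed.
The vector of the $\pi_k=|U_{1k}|^2$ is uniform on the simplex, and $X_{11}=\sum_k\pi_kx_k$.
From the moments $\E\prod_l\pi_l^{m_l}=(N-1)!\prod_lm_l!/(N-1+\sum_lm_l)!$ we get
\begin{equation}\label{Pk}
P_k(u)=N\,\E[\pi_ke^{uX_{11}}].
\end{equation}
By Cramer's rule, the matrix $X'=(X_{kl})_{2\le k,l\le N}$ satisfies
$\det(1-\al X')=\sum_k\pi_k\prod_{l\ne k}(1-\al x_l)$.
The coefficient of $(-\al)^m$ here is the sum of the $\binom{N-1}m$ principal minors of $X'$ of order $m$.
Jointly with $X_{11}$, each of them has the same law as $D_m(X)=\det(X_{kl})_{2\le k,l\le m+1}$, where $D_0=1$. Hence
\begin{equation}\label{rep}
\E\Psi_X(s,w)=\sum_{m=0}^{N-1}\frac{(-w)^m}{m!}\,\E\big[e^{(w+is)X_{11}}D_m(X)\big].
\end{equation}
By conditioning on the eigenvalues, \eqref{rep} holds for every bounded invariant $X$.

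Let $X$ and $Y$ be independent, bounded and invariant, so that $X+Y$ is invariant.
Expand $D_m(X+Y)$ as a signed sum of products of a minor of $X$ and the complementary minor of $Y$.
Conjugation by diagonal unitaries fixes $X_{11}$, so a nonprincipal minor of $X$, multiplied by $e^{uX_{11}}$, has mean zero.
The principal minors occur with the sign $+$. Thus
$$
\E\big[e^{u(X+Y)_{11}}D_m(X+Y)\big]=\sum_{r=0}^m\binom mr\E\big[e^{uX_{11}}D_r(X)\big]\,\E\big[e^{uY_{11}}D_{m-r}(Y)\big],
$$
and \eqref{rep} shows that $\E\Psi_{X+Y}\equiv\E\Psi_X\,\E\Psi_Y$ modulo $w^N$.
Given $\F$, the $X_j$ are independent, bounded and invariant.
The theorem now follows from \eqref{inv}, applied to their sum. \qed

\vskip 3mm
Suppose that $\tr X=0$ and $\tr X^2=v$. Then
\begin{align*}
P_k(u)&=1+\frac{ux_k}{N+1}+\frac{u^2(x_k^2+Nv/2)}{(N+1)(N+2)}+\cdots,\\
H_k(w)&=1+\frac{wx_k}{N-1}+\frac{w^2(x_k^2-Nv/2)}{(N-1)(N-2)}+\cdots,
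\end{align*}
where the term in $w^2$ is absent if $N=2$. Consequently, as $t\to0$,
\begin{equation}\label{Q}
\Psi_{tX}(s,w)=1+t^2vQ+O(t^3),\qquad
Q=Q(s,w)=\frac{iNsw}{N^2-1}-\frac{s^2}{2(N+1)}+\frac{w^2}2{\bf 1}_{\{N=2\}}.
\end{equation}
The last term of $Q$ vanishes modulo $w^N$, and so has no effect under $\I_s$. For $s\ge1$ and $|w|\le N$,
\begin{equation}\label{Qb}
|Q|\le C\Big(s+\frac{s^2}N\Big),\qquad \re Q\le Cs-\frac{s^2}{3N}.
\end{equation}
Put $\phi=\widehat\mu_W$.
Apply Theorem~\ref{product} to $n$ independent Haar conjugates of $X/\sqrt n$, and let $n\to\infty$ with $N$ fixed.
By \eqref{Q} and the multivariate central limit theorem,
\begin{equation}\label{gauss}
\phi(s\sqrt v)=\I_s(e^{vQ}),\qquad v\ge0.
\end{equation}

\section{Estimates for a single summand}

In this section $X$ is a nonrandom traceless Hermitian matrix, $v=\tr X^2$ and $\gm=\tr|X|^3$.
Note that $v^{3/2}\le\gm\le\|X\|v$.
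We need to bound the remainder in \eqref{Q} in terms of $\gm$, which may be much smaller than $\|X\|^3$.
The next lemma achieves this by symmetry alone.

\begin{lem}\label{sym}
Let $F$ be a symmetric function, holomorphic near the closed unit polydisc of $\mathbb C^N$, with $|F|\le1$ on that polydisc.
Let $F_2$ be its Taylor polynomial of degree two at $0$. Then
$$
|F(y)-F_2(y)|\le\frac CN\sum_{l=1}^N|y_l|^3\qquad\text{whenever }\max_l|y_l|\le\frac1{12}.
$$
\end{lem}

{\it Proof.}
Write $F=\sum_\ld c_\ld M_\ld$, where $\ld$ runs over the partitions with at most $N$ parts, and $M_\ld$ is the average of $\prod_ly_l^{\ld_l}$ over all permutations of the variables.
We have $\sum|c_\ld|<\infty$.
For any $\theta_1,\theta_2,\dots$ of modulus one, $1+2\re\sum_{m\ge1}3^{-m}\theta_m\bar z^m$ is a probability density on the unit circle, under which $z^m$ has mean $3^{-m}\theta_m$.
Taking $y_1,\dots,y_N$ independent with this density, we get
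$$
\Big|\sum_\ld c_\ld3^{-|\ld|}\prod_{l:\,\ld_l>0}\theta_{\ld_l}\Big|=|\E F(y)|\le1.
$$
The products on the left are orthonormal functions of $(\theta_m)$, so $|c_\ld|\le3^{|\ld|}$.
By H\"older's inequality, $|M_\ld(y)|\le N^{-1}\sum_l|y_l|^{|\ld|}$.
There are at most $2^d$ partitions of $d$, and hence $|F(y)-F_2(y)|\le\sum_{d\ge3}6^d12^{3-d}N^{-1}\sum_l|y_l|^3$. \qed

\begin{prop}\label{key}
There is an absolute constant $\dl\in(0,1/12]$ with the following property.
If $R\ge1$, $\|X\|\le\dl/R$, $s\ge1$ and $|w|+s\le RN$, then
$$
\Psi_X(s,w)=\exp(vQ+r)\qquad\text{with }|r|\le CR^3\gm s.
$$
\end{prop}

{\it Proof.}
We shall choose an absolute constant $t_0\ge\pi$, and then a small $\dl_0\in(0,1]$.
Consider $P_k(N\om)$ and $H_k(N\om)$ for $|\om|<2$, with the eigenvalues replaced by complex numbers $y_l$ satisfying $|y_l|<2\dl_0$. Put
$$
f(z)=e^z-1-z,\qquad f_\om(z)=f(z)-\frac1N\sum_{l=1}^N\log(1-y_l\om e^{-z}).
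$$
On $|z|\le t_0+1$ we have $f_\om-f=O(\dl_0)$, where the implied constants may depend on $t_0$.
By Rouch\'e's theorem, $f_\om'$ has exactly one zero $z_\om$ in $|z|<1$, and $z_\om=O(\dl_0)$.
The critical value $\Theta(\om)=f_\om(z_\om)$ is $O(\dl_0)$, holomorphic in $(\om,y)$ and symmetric in $y$.
The function $f_\om(z_\om+z)-\Theta(\om)-f(z)$ is $O(\dl_0)$ on $|z|\le t_0$ and vanishes to second order at $0$. Hence
\begin{equation}\label{morse}
f_\om(z_\om+z)=\Theta(\om)+f(z)+O(\dl_0|z|^2),\qquad|z|\le t_0.
\end{equation}
Cauchy's formula for $1/m!$ and Euler's integral for $m!$, in the variable $e^z$, give
\begin{align*}
P_k(N\om)&=\frac{N!\,e^N}{2\pi N^N}\int_{-\pi}^{\pi}\frac{e^{Nf_\om(z)}}{1-y_k\om e^{-z}}\bigg|_{z=z_\om+it}dt,\\
H_k(N\om)&=\frac{N^N}{(N-1)!\,e^N}\int_\R e^{-Nf(z)}\prod_{l\ne k}(1-y_l\om e^{-z})\bigg|_{z=z_\om+t}dt.
\end{align*}
Both prefactors are at most $C\sqrt N$, and both expressions equal $1$ when $y=0$.

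For small $\dl_0$, the modulus of the second integrand multiplied by $e^{N\Theta(\om)}$ is at most
$$
2e^t\,e^{2N-Ne^t/2}\,(2e^t+e^{-t_0})^{N-1}.
$$
For large $t_0$, the integral of this function over $|t|>t_0$ is at most $(3e^{2-t_0})^N+e^{-Nt_0}$.
We fix $t_0$ so that this bound, times the prefactor, is at most $1/16$ for all $N$.
For $|t|\le t_0$, the second integrand equals $e^{-Nf_\om(z)}/(1-y_k\om e^{-z})$.
Now $\re f(it)\le-ct^2$ for $|t|\le\pi$, and $f(t)\ge ct^2$ for $|t|\le t_0$.
Multiply the two integrands by $e^{-N\Theta(\om)}$ and $e^{N\Theta(\om)}$, respectively.
By \eqref{morse}, on these ranges they then differ from their values for $y=0$ by at most $C\dl_0(1+Nt^2)e^{-cNt^2}$.
Therefore, if $\dl_0$ is small enough,
$$
|e^{-N\Theta(\om)}P_k(N\om)-1|\le\tfrac14,\qquad|e^{N\Theta(\om)}H_k(N\om)-1|\le\tfrac14 .
$$

Let $\om_1=(w+is)/(RN)$ and $\om_2=w/(RN)$, which lie in the closed unit disc. We have shown that
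$$
\frac1N\sum_{k=1}^NP_k(N\om_1)H_k(N\om_2)=e^{N(\Theta(\om_1)-\Theta(\om_2))}(1+\eta),\qquad|\eta|\le\tfrac9{16}.
$$
The left-hand side thus has a logarithm $F(y)$ that is holomorphic and symmetric in $y$, with $F(0)=0$.
By Cauchy's inequality for $\Theta'$, we have $|F|\le CN|\om_1-\om_2|+C\le Cs$.
At $y=(Rx_1,\dots,Rx_N)$ we have $e^{F(y)}=\Psi_X(s,w)$ and, by \eqref{Q}, $F_2(y)=vQ$.
Lemma~\ref{sym}, applied to $F(\dl_0\,\cdot)/(Cs)$, gives the result with $\dl=\dl_0/12$. \qed

\vskip 3mm
We also need rougher bounds that hold for all $s\ge1$.

\begin{prop}\label{rough}
Let $\|X\|\le\dl/2$, $s\ge1$, $|w|\le N$ and $\kappa=s\sqrt{v/N}$. Then $\Psi=\Psi_X(s,w)$ satisfies
\begin{align}
|\Psi|&\le Ce^{Csv},\label{ra}\\
|\Psi|&\le\exp(Csv-\kappa^2/3+C\kappa^3),\label{rb}\\
|\Psi-1-vQ|&\le\gm e^{Cs},\label{rc}\\
|\Psi-1|&\le Cs^2v\qquad\text{if }s^2v\le1.\label{rd}
\end{align}
\end{prop}

{\it Proof.}
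If $s\le N$, Proposition~\ref{key} with $R=2$ gives $\Psi=e^{vQ+r}$, where $|r|\le C\gm s$ and $|vQ+r|\le Csv$.
Since $\kappa^2\le sv$ and $v^2\le\gm$, all four bounds follow.

Let $s>N$ and $v>0$. Suppose that $\tau>0$ and $\tau\|X\|\le1/2$.
As $\tr X=0$, we have $|\sum_l\log(1-\al x_l)|\le\tau^2Nv$ for $|\al|\le\tau$.
Hence the coefficients of $\al^m$ in the definitions of $P_k$ and $H_k$ are at most $2\tau^{-m}e^{\tau^2Nv}$ in modulus.
Both $N!/(N+m)!$ and, for $m<N$, $(N-1-m)!/(N-1)!$ are at most $(2e/N)^m$. Thus
\begin{equation}\label{PH}
|P_k(u)|,\ |H_k(u)|\le4e^{\tau^2Nv}\qquad\text{for }|u|\le\tau N/11.
\end{equation}
By \eqref{Pk}, $|P_k(w+is)|\le P_k(\re w)$, so \eqref{PH} with $\tau=11$ proves \eqref{ra}.

Since $\|X\|^2\le Nv$, we may also take $\tau=1/(2\sqrt{Nv})$.
This gives $|\Psi_{tX}(s,w)|\le C$ for complex $t$ with $|t|\le1/(44\kappa)$.
By \eqref{Q} and Cauchy's inequalities,
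$$
|\Psi-1-vQ|\le C\kappa^3\qquad\text{if }\kappa\le1/88.
$$
By \eqref{Qb}, we have $|vQ|\le C\kappa^2$ and $|1+vQ|\le1+Csv-\kappa^2/3+C\kappa^4$.
This proves \eqref{rb} for $\kappa\le1/88$; for larger $\kappa$ it follows from \eqref{ra}.
Using \eqref{ra} again for $\kappa>1/88$, we see that $|\Psi-1-vQ|\le C\kappa^3e^{Csv}$ for every $\kappa$.
This implies \eqref{rd}, and also \eqref{rc} because $\kappa^3\le s^3\gm$. \qed

\section{Estimates for the Gaussian matrix}

For $s$ up to the order of $N$, the bound \eqref{Icrude} is too weak, and we use oscillation instead. Put
$$
\theta(s)=s^{-3/2}\big(1+|1-s/s_N|^{-1/2}\big),\qquad s_N=2\sqrt{N^2-1}.
$$
Treating the interval $[s_N/2,2s_N]$ separately, we see that
\begin{equation}\label{theta}
\int_t^\infty\theta(s)\,ds\le Ct^{-1/2},\qquad t>0.
\end{equation}

\begin{prop}\label{osc}
Let $A\ge1$ and $1\le s\le AN$. For every entire function $f$,
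$$
|\I_s(fe^Q)|\le C_A\,\theta(s)\sup_{|w|\le(A+3)N}|f(w)|,
$$
where $C_A$ depends only on $A$.
\end{prop}

{\it Proof.}
In this proof the constants may depend on $A$.
We may assume that the supremum equals $1$, and we may drop the last term of $Q$ in \eqref{Q}.
Put $p=s/(2N)$, $\ld=N^2/(N^2-1)$ and $w=N(\zeta-ip)$.
Then $Q=i\ld s\zeta+s^2/(2N^2-2)$, and the second term is at most $A^2$. Hence
$$
|\I_s(fe^Q)|\le\frac Cs\left|\oint\Big(\frac{\zeta+ip}{\zeta-ip}\Big)^Ne^{i\ld s\zeta}f(N(\zeta-ip))\,d\zeta\right|,
$$
where the contour is the boundary of $\{|\zeta|\le p+2,\ \im\zeta\ge0\}$.
On it, the last factor and its derivative in $\zeta$ are bounded by $1$.

On the arc we have $|\zeta-ip|\ge2$, and so $|(\zeta+ip)/(\zeta-ip)|^2\le1+p\im\zeta$.
The integrand is then at most $\exp(-\frac34s\im\zeta)$ in modulus, and the arc contributes at most $C/s$.

On the real segment, the product of the first two factors is $e^{i\chi(\zeta)}$, where $\chi$ is real and
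$$
\chi'(\zeta)=s\Big(\ld-\frac1{\zeta^2+p^2}\Big).
$$
The set where $|\chi'|\le s^{1/2}$ is contained in $\{|\zeta^2-z_0|\le Cs^{-1/2}\}$, where $z_0=\ld^{-1}(1-s^2/s_N^2)$.
Its length is therefore at most $Cs^{-1/2}|z_0|^{-1/2}$.
The rest of the segment splits into at most four intervals, on each of which $\chi'$ is monotone and $|\chi'|\ge s^{1/2}$.
By one integration by parts, each of them contributes at most $Cs^{-1/2}$. \qed

\begin{cor}\label{reg}
The function $\vartheta=|\phi|+|\phi'|+|\phi''|$ satisfies
\begin{equation}\label{star}
\int_0^\infty\min\{1,ys\}\,\vartheta(s)\,ds\le C\min\{1,y^{1/2}\},\qquad y\ge0.
\end{equation}
The measure $\mu_W$ has a density $\rho$, and the functions $\rho_m(x)=x^m\rho(x)$, $m=0,1,2$, satisfy $|\rho_m|\le C$ and $|\rho_m(x)-\rho_m(x')|\le C|x-x'|^{1/2}$. Moreover,
\begin{equation}\label{dil}
|\rho_1(tx)-\rho_1(x)|\le C|t-1|^{1/2},\qquad x\in\R,\q\tfrac12\le t\le2.
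\end{equation}
\end{cor}

{\it Proof.}
Differentiating \eqref{gauss} at $v=1$, we have
$$
\phi(s)=\I_s(e^Q),\qquad s\phi'(s)=2\I_s(Qe^Q),\qquad s^2\phi''(s)-s\phi'(s)=4\I_s(Q^2e^Q).
$$
By \eqref{Icrude} and \eqref{Qb}, there is an absolute constant $A\ge1$ such that $\vartheta(s)\le Ce^{-s}$ for $s\ge AN$.
For $1\le s\le AN$ we have $|Q|\le Cs$ on $|w|\le(A+3)N$, so $\vartheta(s)\le C\theta(s)$ by Proposition~\ref{osc}.
Also $\vartheta\le3$.
Hence \eqref{theta} gives $\int_t^\infty\vartheta\le C\min\{1,t^{-1/2}\}$, and averaging this over $0<t<1/y$ proves \eqref{star}.
The bounds on $\rho_m$ follow from \eqref{star} by Fourier inversion.
They give \eqref{dil} directly for $|x|\le1$, and through $\rho_1(x)=\rho_2(x)/x$ for $|x|>1$. \qed

\section{An estimate for bounded summands}

From now on we normalize $B_n=1$ in the proofs, and write
$$
\xi_j=\tr X_j,\q X_j^0=X_j-\xi_jI,\q v_j=\tr(X_j^0)^2,\q a_j^2=\E v_j,\q b_j^2=\E\xi_j^2 .
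$$
Thus $\sg_j^2=a_j^2+b_j^2$, $a^2=\sum_ja_j^2$ and $b^2=\sum_jb_j^2$.

We recall some scalar facts.
Esseen's inequality (Chapter V of \cite{P75}) states that, if $\nu$ has a density bounded by $D$, then for $0<T\le\infty$,
\begin{equation}\label{esseen}
\Dl(\mu,\nu)\le C\int_0^T|\widehat\mu(s)-\widehat\nu(s)|\,\frac{ds}s+\frac{CD}T.
\end{equation}
Let $\psi(y)=\min\{|y|,|y|^{3/2}\}$, so that $h(x)=\psi(x^2)$.
The convex function $\psi_0(y)=\int_0^{|y|}\min\{1,\sqrt t\}\,dt$ satisfies $\frac23\psi\le\psi_0\le\psi$.
By Jensen's inequality, every square integrable real random variable $\eta$ therefore satisfies
\begin{equation}\label{jensen}
h\big((\E\eta^2)^{1/2}\big)\le\tfrac32\,\E h(\eta).
\end{equation}
Suppose that $\eta$ has mean zero and variance $\tau^2$, and let $z$ be either $\E e^{it\eta}$ or $e^{-\tau^2t^2/2}$.
Taylor's formula, \eqref{jensen} and the inequality $|1-x^2/2|\le1-x^2/2+h(x)$ give
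\begin{equation}\label{scalar}
\Big|z-1+\frac{\tau^2t^2}2\Big|\le C\,\E h(t\eta),\qquad|z|\le1-\frac{\tau^2t^2}2+C\,\E h(t\eta).
\end{equation}

\begin{prop}\label{bounded}
There are absolute constants $\ep_0,a_0\in(0,1/4]$ with the following property.
Let $X_1,\dots,X_n$ be independent invariant matrices satisfying \eqref{ass}, with $B_n=1$ and $\|X_j\|\le\ep_0$.
Suppose that either {\rm(i)} the eigenvalues of every $X_j$ are nonrandom, or {\rm(ii)} $a\le2a_0$. Then
$$
\Dl(\mu_S,\nu_{N,b})\le C\ell,\qquad\text{where }\ell=\sumn\gm_j,\q\gm_j=\E\tr|X_j|^3 .
$$
\end{prop}

{\it Proof.}
We take $\ep_0\le\dl/4$, so that Proposition~\ref{rough} applies to each $X_j^0$. Note that $\ell\le\ep_0$.
In case (i) we have $b=0$, and in case (ii) we have $b^2\ge3/4$.
In both cases the density of $\nu_{N,b}$ is bounded by $C$.
Put $d(s)=|\widehat\mu_S(s)-\widehat\nu_{N,b}(s)|$.
By \eqref{esseen}, it suffices to prove $\int_0^Td(s)\,ds/s\le C\ell$ for $T=c_0/\ell$, with a small absolute constant $c_0$.

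For $s\le1$ we use Lindeberg's replacement method.
By Duhamel's formula and H\"older's inequality, the third derivative of $t\mapsto\tr e^{is(Y+tX)}$ is bounded by $s^3\tr|X|^3$ for all Hermitian $X$ and $Y$.
Replace the $X_j$, one at a time, by independent copies of $a_jW+b_jZI$.
These have the same means and covariances as the $X_j$.
Their third absolute moments are at most $C\sg_j^3\le C\gm_j$, since $\E\tr W^4\le3$ by Wick's formula.
Hence $d(s)\le C\ell s^3$, and only the range $1\le s\le T$ remains.

\vskip 2mm
{\it Case} (i).
Here $X_j=X_j^0$, the $v_j$ are nonrandom and $\sum_jv_j=1$.
By Theorem~\ref{product} and \eqref{gauss}, $d(s)=|\I_s(\prod_j\Psi_{X_j}-e^Q)|$.
Let $|w|\le N$.
By \eqref{rc}, \eqref{Qb} and the inequality $|e^z-1-z|\le|z|^2\max\{1,e^{\re z}\}$, we have $|\Psi_{X_j}-e^{v_jQ}|\le\gm_je^{Cs}$.
By \eqref{rb} and \eqref{Qb}, if $c_0$ is small enough,
$$
\prod_{l\ne j}\max\{|\Psi_{X_l}|,|e^{v_lQ}|\}\le\exp\Big(Cs-\frac{(1-v_j)s^2}{3N}+\frac{C\ell s^3}N\Big)\le\exp\Big(Cs-\frac{s^2}{6N}\Big).
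$$
Telescoping and using \eqref{Icrude}, we get $d(s)\le\ell\exp(C_1s-s^2/(6N))$, where $C_1$ does not depend on $\ep_0$.
Put $A=6(C_1+1)$. Then $d(s)\le\ell e^{-s}$ for $AN\le s\le T$.

We now fix $\ep_0=\dl/(2A+3)$.
Let $1\le s\le\min\{AN,T\}$.
By Proposition~\ref{key} with $R=2A+3$, the entire function $f=e^{-Q}\prod_j\Psi_{X_j}-1$ satisfies
$$
|f(w)|\le e^{C\ell s}-1\le C\ell s\qquad\text{for }|w|\le(A+3)N.
$$
Proposition~\ref{osc} gives $d(s)/s\le C\ell\,\theta(s)$, and \eqref{theta} finishes this case.

\vskip 2mm
{\it Case} (ii).
Put $\Phi_j=e^{is\xi_j}\Psi_{X_j^0}(s,w)$ and $q_j=a_j^2Q-b_j^2s^2/2$.
Since scalar matrices commute with all others, Theorem~\ref{product} and \eqref{gauss} give
$$
\E[\tr e^{isS}\mid\F]=\I_s\Big(\prod_j\Phi_j\Big),\qquad\widehat\nu_{N,b}(s)=\I_s\Big(\prod_je^{q_j}\Big).
$$
Let $|w|\le N$. By \eqref{rc}, \eqref{Qb} and H\"older's inequality,
$$
|\Phi_j-1-is\xi_j+s^2\xi_j^2/2-v_jQ|\le e^{Cs}\tr|X_j|^3,\qquad|e^{q_j}-1-q_j|\le\sg_j^4e^{Cs}.
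$$
Hence $|\E\Phi_j-e^{q_j}|\le\gm_je^{C_2s}$ for an absolute constant $C_2$.
Put $s_1=C_2^{-1}\log(1/\ell)$.
For $1\le s\le s_1$ we have $|q_j|\le C\ell^{2/3}s_1^2\le C$, and so $\sum_j|e^{-q_j}\E\Phi_j-1|\le C\ell e^{C_2s}\le C$.
Since $\re\sum_jq_j\le Cs-s^2/4$, independence and \eqref{Icrude} give
$$
d(s)\le C\ell e^{Cs-s^2/4},\qquad1\le s\le s_1.
$$
We have $|\widehat\nu_{N,b}(s)|\le e^{-s^2/4}\le Ce^{-C_2s}$ and $e^{-C_2s_1}=\ell$. It is therefore enough to show that
\begin{equation}\label{decay}
|\widehat\mu_S(s)|\le Ce^{-C_2s},\qquad1\le s\le T.
\end{equation}

Let $J=\{j:s^2v_j>1\}$, and let $\Omega\in\F$ be the event $\{\sum_{j\in J}v_j\le c_1s\}$, where $c_1$ is a small absolute constant.
The $v_j$ are independent, lie in $[0,1]$, and satisfy $\sum_j\E v_j\le1$.
Thus $\E\exp(t\sum_jv_j)\le\exp(e^t)$ for $t>0$, and the choice $t=C_2/c_1$ gives $\PP(\Omega^c)\le Ce^{-C_2s}$.
On $\Omega$, \eqref{ra} gives $\prod_{j\in J}|\Phi_j|\le C^{|J|}e^{Cc_1s^2}$.
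Once the value of $J$ is specified, $\Omega$ involves only the summands with indices in $J$.
Summing over the values of $J$, and then using \eqref{rd} and $\PP(s^2v_j>1)\le s^2a_j^2$, we obtain
\begin{align*}
\Big|\E\Big[{\bf 1}_\Omega\prod_j\Phi_j\Big]\Big|
&\le e^{Cc_1s^2}\prod_j\Big(\big|\E[\Phi_j{\bf 1}_{\{s^2v_j\le1\}}]\big|+C\,\PP(s^2v_j>1)\Big)\\
&\le e^{Cc_1s^2}\prod_j\big(|\E e^{is\xi_j}|+Cs^2a_j^2\big)
\le\exp\Big(Cc_1s^2+Ca^2s^2-\frac{b^2s^2}2+C\ell s^3\Big).
\end{align*}
The last step uses \eqref{scalar}, and the constants in this display do not depend on $c_1,a_0,c_0$.
If these three are small enough, the bound is at most $e^{-s^2/4}$.
By \eqref{Icrude}, $|\widehat\mu_S(s)|\le e^{s-s^2/4}+\PP(\Omega^c)$, which proves \eqref{decay}. \qed

\section{An estimate under the existence of second moments}

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for all $N,n\ge1$ and all independent invariant $N\times N$ matrices $X_1,\dots,X_n$ satisfying \eqref{ass},
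$$
\Dl(\mu_S,\nu_{N,b})\le C\,(L_n+b^{3/2}K_n).
$$
\end{thm}

{\it Proof.}
{\it Step} 1.
We first prove $\Dl(\mu_S,\nu_{N,b})\le CL_n$ when the eigenvalues are nonrandom or $a\le a_0$.
We truncate as in \cite{MS23}, with the rank inequality in place of the Bercovici-Voiculescu inequality used there.
We may assume that $L_n$ is smaller than a suitable absolute constant.
Put $\ep=\ep_0/4$ and
$$
Y_j=X_j{\bf 1}_{[-\ep,\ep]}(X_j),\q\al_j=\E\tr Y_j,\q M=\sumn\al_j,\q\bt^2=\sumn(\E\tr Y_j^2-\al_j^2).
$$
The numbers $\ld_j=\int_{|x|>\ep}x^2\mu_j(dx)$ have sum at most $L_n/\ep$.
We have $|\al_j|\le\min\{\ep,\ld_j/\ep\}$ and, because $|\tr Y_j|\le\ep$, also $|b_j^2-\E(\tr Y_j)^2|\le3\ld_j$.
In particular, $0\le1-\bt^2\le CL_n$.
Let $\widetilde X_j=(Y_j-\al_jI)/\bt$, and mark the associated quantities with a tilde. Then
\begin{equation}\label{par}
|M|+|\bt^2\tilde a^2-a^2|+|\bt^2\tilde b^2-b^2|\le CL_n,\qquad\|\widetilde X_j\|\le\ep_0,\qquad\tilde\ell\le CL_n.
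\end{equation}
Either the $\widetilde X_j$ have nonrandom eigenvalues or $\tilde a\le2a_0$, so Proposition~\ref{bounded} applies to them.

The empirical spectral distributions of two Hermitian matrices whose difference has rank $r$ are at Kolmogorov distance at most $r/N$ (Theorem A.43 in \cite{BS10}).
Since $\sum_jY_j=MI+\bt\widetilde S$, it follows that
$$
\Dl(\mu_S,\mu_{MI+\bt\widetilde G})\le\sumn\mu_j(\{|x|>\ep\})+\Dl(\mu_{\widetilde S},\mu_{\widetilde G})\le CL_n.
$$
It remains to see that $\Dl(\mu_{MI+\bt\widetilde G},\mu_G)\le CL_n$.
For nonrandom eigenvalues we have $\widetilde G=G=W$, and this follows from the boundedness of $\rho_0$ and $\rho_1$.
For $a\le a_0$, consider the characteristic function $e^{isM-t_2s^2/2}\phi(s\sqrt{t_1})$ associated with $MI+\sqrt{t_1}W+\sqrt{t_2}ZI$.
Since $|\phi'(s)|\le s$, its partial derivatives in $M,t_1,t_2$ are bounded by $(s+s^2)e^{-s^2/4}$ when $t_2\ge1/2$.
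The claim then follows from \eqref{par} and \eqref{esseen} with $T=\infty$.

\vskip 2mm
{\it Step} 2.
From now on $a>a_0$. Put
$$
\Xi=\sumn\xi_j,\qquad V=\sumn v_j,\qquad\bar v_j=v_j-a_j^2,\qquad\bar V=V-a^2.
$$
By \eqref{jensen}, applied to the empirical spectral distribution of $X_j$,
\begin{equation}\label{trh}
h(\xi_j)\le\tfrac32\tr h(X_j),\qquad\psi(v_j)\le\tfrac32\tr h(X_j),\qquad\tr h(X_j^0)\le C\tr h(X_j).
\end{equation}
Since $|\psi_0'(x+y)-\psi_0'(x)|\le2\min\{1,|y|^{1/2}\}$, we have $\psi_0(x+y)\le\psi_0(x)+\psi_0'(x)y+2\psi(y)$.
Adding the independent centered variables $\bar v_j$ one at a time, we get the von Bahr-Esseen type inequality
\begin{equation}\label{vbe}
\E\psi(\bar V)\le C\sumn\E\psi(\bar v_j)\le CL_n.
\end{equation}
In particular, $\PP(V<a^2/2)\le CL_n$.

For $t\ge0$, let $F(\cdot,t)$ be the distribution function of $\mu_{\sqrt tW}$.
On the event $\{V\ge a^2/2\}$, we apply Step 1 conditionally on $\F$ to the matrices $X_j^0/\sqrt V$.
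By \eqref{trh}, the resulting error is at most $C\sum_j\tr h(X_j)$.
Taking expectations, we find
$$
|\mu_S((-\infty,x])-\E F(x-\Xi,V)|\le CL_n,\qquad x\in\R.
$$
For $t>0$ we have $\partial_tF(y,t)=-\rho_1(y/\sqrt t)/(2t)$. Therefore
$$
\Big|F(y,t)-F(y,a^2)+\frac{t-a^2}{2a^2}\rho_1\Big(\frac ya\Big)\Big|\le C\psi(t-a^2),\qquad y\in\R,\ t\ge0.
$$
Indeed, this follows from \eqref{dil} if $|t-a^2|\le a^2/2$, and from the boundedness of $F$ and $\rho_1$ otherwise.
Together with \eqref{vbe}, it yields
\begin{equation}\label{split}
\Dl(\mu_S,\nu_{N,b})\le C(L_n+T_1+T_2),
\end{equation}
where
$$
T_1=\sup_x|\E F(x-\Xi,a^2)-\E F(x-bZ,a^2)|,\qquad T_2=\sup_x\Big|\E\Big[\bar V\rho_1\Big(\frac{x-\Xi}a\Big)\Big]\Big|.
$$
If $b=0$, then $T_1=T_2=0$.

\vskip 2mm
{\it Step} 3.
Let $b>0$, $\eta_j=\xi_j/b$ and $\tau_j=b_j/b$.
Then $\sum_j\tau_j^2=1$, $\sum_j\E h(t\eta_j)\le K_n\max\{t^2,t^3\}$ for $t>0$, and $\tau_j^3\le\frac32K_n$ by \eqref{jensen}.
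By \eqref{scalar}, there is an absolute constant $c_2$ such that, for every $j$,
\begin{equation}\label{damp}
\prod_{l\ne j}\max\{|\E e^{it\eta_l}|,e^{-\tau_l^2t^2/2}\}\le e^{-t^2/4}\qquad\text{if }t\ge1\text{ and }K_nt\le c_2.
\end{equation}
We claim that, for all $t>0$,
\begin{align}
|\E e^{it\Xi/b}-e^{-t^2/2}|&\le CK_n\,t\min\{1,t\},\label{c1}\\
|\E[\bar Ve^{it\Xi/b}]|&\le C\sumn\E\big[|\bar v_j|\min\{1,|\eta_j|,t|\eta_j|\}\big]+C\min\{1,K_nt\}\,\E|\bar V|.\label{c2}
\end{align}
Both are trivial when $t\ge1$ and $K_nt>c_2$.
In the other cases, \eqref{c1} follows from \eqref{scalar} by telescoping, and \eqref{c2} from
$$
\E[\bar Ve^{it\Xi/b}]=\sumn\E[\bar v_j(e^{it\eta_j}-1)]\prod_{l\ne j}\E e^{it\eta_l}.
$$
Here the products over $l\ne j$ are bounded by $1$ if $t\le1$, and by \eqref{damp} if $t\ge1$.

By \eqref{esseen} with $T=\infty$, \eqref{c1} and \eqref{star},
$$
T_1\le CbK_n\int_0^\infty\min\{1,bs\}\,|\phi(as)|\,ds\le Cb^{3/2}K_n.
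$$
By Fourier inversion for $\rho_1$, \eqref{c2} with $t=bs/a$, and \eqref{star},
\begin{align*}
T_2&\le C\int_0^\infty|\E[\bar Ve^{is\Xi/a}]|\,|\phi'(s)|\,ds\\
&\le C\sumn\E\big[|\bar v_j|\min\{1,z_j\}\big]+C\min\{1,(bK_n)^{1/2}\}\,\E|\bar V|,
\end{align*}
where $z_j=b^{1/2}\min\{|\eta_j|,|\eta_j|^{1/2}\}$.
For $z\ge0$ we have $|y|\min\{1,z\}\le\psi(y)+z^3$, as one sees by comparing $z$ with $|y|^{1/2}$.
Since $z_j^3\le b^{3/2}h(\eta_j)$ and $K_n\le1$, \eqref{vbe} gives $T_2\le C(L_n+b^{3/2}K_n)$.
In view of \eqref{split}, the theorem is proved. \qed

\section{The Lindeberg theorem, the Berry-Esseen type estimates and their optimality}

By \eqref{trh}, $K_n\le\min\{1,\frac32b^{-3}L_n\}$. Theorem~\ref{main} therefore has the following consequence.

\begin{cor}\label{sqrt}
Under the assumptions of Theorem~\ref{main},
\begin{equation}\label{two}
\Dl(\mu_S,\nu_{N,b})\le C\big(L_n+\min\{b^{3/2},b^{-3/2}L_n\}\big)\le CL_n^{1/2},
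\end{equation}
where the minimum is $0$ if $b=0$.
\end{cor}

\begin{cor}[Lindeberg theorem in arbitrary dimensions]
Consider a triangular array whose $n$-th row satisfies the assumptions of Theorem~\ref{main}, with arbitrary $N=N(n)$ and $b=b(n)$.
Suppose that, for every $\ep>0$,
$$
\Lambda_n(\ep)=\frac1{B_n^2}\sumn\int_{|x|>\ep B_n}x^2\mu_j(dx)\to0\q\text{as }n\to\infty.
$$
Then $\Dl(\mu_S,\nu_{N(n),b(n)})\to0$.
\end{cor}

{\it Proof.} Use \eqref{two} and $L_n\le\Lambda_n(\ep)+\ep$. \qed

\vskip 3mm
In two natural models the square root is not needed.
The second is closely related to the matrix models by which Benaych-Georges \cite{BG05} and Cabanal-Duvillard \cite{CD05} connect classical and free infinitely divisible laws.

\begin{thm}\label{BE}
In addition to the assumptions of Theorem~\ref{main}, suppose that one of the following holds.
\begin{itemize}
\item[{\rm(i)}] $\tr X_j=0$ almost surely, for every $j$.
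\item[{\rm(ii)}] For every $j$, $X_j=U_j\,\mathrm{diag}(y_{j1},\dots,y_{jN})\,U_j^*$, where $y_{j1},\dots,y_{jN}$ are independent with law $\mu_j$, and $U_j$ is an independent Haar unitary.
\end{itemize}
Then, for every $p\in(2,3]$,
$$
\Dl(\mu_S,\nu_{N,b})\le CL_n\le\frac C{B_n^p}\sumn\int_\R|x|^p\mu_j(dx).
$$
\end{thm}

{\it Proof.}
The second inequality holds because $h(x)\le|x|^p$.
In case (i), $b=0$.
In case (ii), $b=N^{-1/2}$ and $\xi_j/b=N^{-1/2}\sum_ky_{jk}$.
The function $h$ is comparable to the convex function $\psi_0(x^2)$, and $h(2x)\le8h(x)$.
Let $r_1,\dots,r_N$ be independent random signs.
Symmetrization, Khintchine's inequality for the third moment, and \eqref{jensen} give
$$
\E h(\xi_j/b)\le C\,\E h\Big(N^{-1/2}\sum_kr_ky_{jk}\Big)\le C\,\E h\big((\tr X_j^2)^{1/2}\big)\le C\int_\R h\,d\mu_j.
$$
Thus $K_n\le CL_n$, and Theorem~\ref{main} applies. \qed

\vskip 3mm
Case (ii) with $N=1$ is the classical part of Proposition~\ref{known}.
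As $N\to\infty$, we have $\nu_{N,b}\to\mu_w$ and $\mu_S\to\mu_{n,1}\boxplus\cdots\boxplus\mu_{n,n}$ weakly, by Wigner's theorem and by asymptotic freeness \cite{V91}, extended to unbounded supports by truncation.
The Kolmogorov distance is lower semicontinuous under weak convergence, so the free part of Proposition~\ref{known} follows as well.
Neither part was used in our proofs.

It remains to show that the first bound in \eqref{two} has the correct order for every value of $b$, even when third moments exist.

\begin{thm}\label{opt}
There is an absolute constant $c>0$ with the following property.
Let $b\in[0,1]$ and $\ld\in(0,1]$.
For all sufficiently large $N$, there are independent invariant $N\times N$ matrices $X_1,\dots,X_n$ satisfying \eqref{ass}, with $B_n=1$, $\E(\tr S)^2=b^2$ and $L_n\le\sum_j\E\tr|X_j|^3\le\ld$, such that
$$
\Dl(\mu_S,\nu_{N,b})\ge c\big(\ld+\min\{b^{3/2},b^{-3/2}\ld\}\big).
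$$
In particular, taking $b=\ld^{1/3}$, the exponent $1/2$ in \eqref{two} cannot be increased with a constant independent of $N$.
\end{thm}

{\it Proof.}
We give one example for each of the two terms, and use the better one.
In both, $S$ is the sum of a Gaussian matrix and one further independent summand.
The Gaussian matrix is split into so many i.i.d.\ pieces that they contribute at most $\ld/2$ to $\sum_j\E\tr|X_j|^3$.
We use the weak convergence $\mu_W\to\mu_w$ as $N\to\infty$.

For the first term, let $G'$ be an independent copy of $G$, and let $E$ be an independent event of probability $p=c_3\ld/D^3$, where $D\ge1$. Put
$$
S=\sqrt{1-pD^2}\,G+D{\bf 1}_EG'.
$$
We take $c_3$ so small that $pD^2\le1/2$ and $pD^3\,\E\tr|G|^3\le\ld/2$.
As $N\to\infty$, $\nu_{N,b}$ tends to the law of $aY+bZ$, where $Y$ has law $\mu_w$ and is independent of $Z$.
This law is symmetric, and its density is at most $\min\{1,Ce^{-|x|}\}$.
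Let $\Gamma(x)=\PP(aY+bZ>x)$, so that $\Gamma(1/4)\ge1/4$.
For $x=D/4$, the limit of $\mu_S((x,\infty))-\nu_{N,b}((x,\infty))$ is at least
$$
p\,\Gamma(1/4)+(1-p)\,\Gamma\Big(\frac x{\sqrt{1-pD^2}}\Big)-\Gamma(x)\ge p\Big(\frac14-CD^3e^{-D/4}\Big).
$$
If $D$ is a large absolute constant, this is at least $c\ld$.

For the second term we may assume $0<b\le b_0$, with a small absolute constant $b_0\le1/2$, since otherwise that term is at most $C\ld$.
Fix a bounded real random variable $\zeta$, independent of $W$ and $Z$, with $\E\zeta=0$, $\E\zeta^2=1$ and $\E\zeta^3>0$. Put
$$
S=aW+bZ_tI,\qquad Z_t=\sqrt{1-t^2}\,Z+t\zeta,\qquad t^3=c_4\min\{1,\ld/b^3\}.
$$
For small $c_4$, the summand $bt\zeta I$ has third absolute moment at most $\ld/2$.
As $N\to\infty$,
$$
\mu_S((2a,\infty))-\nu_{N,b}((2a,\infty))\to b^{3/2}\,\E[g_b(Z_t)-g_b(Z)],
$$
where $g_b(y)=b^{-3/2}\mu_w((2-by/a,\infty))$.
We have $0\le g_b(y)\le Cy_+^{3/2}$, and $g_b(y)\to\frac2{3\pi}y_+^{3/2}$ as $b\to0$.
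By Mehler's formula, the density of the law of $Z_t$ with respect to $\mathcal N(0,1)$ is $1+\frac16t^3\E\zeta^3\,(y^3-3y)+O(t^4)$ in $L^2(\mathcal N(0,1))$. Hence, uniformly in $b$,
$$
\E[g_b(Z_t)-g_b(Z)]=\tfrac16t^3\,\E\zeta^3\;\E[g_b(Z)(Z^3-3Z)]+O(t^4).
$$
Finally, $\E[Z_+^{3/2}(Z^3-3Z)]=\frac12\E Z_+^{5/2}>0$.
By dominated convergence, the right-hand side is at least $ct^3$ when $b_0$ and $c_4$ are small enough.
Since $b^{3/2}t^3=c_4\min\{b^{3/2},b^{-3/2}\ld\}$, the theorem follows. \qed

\end{document}
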